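# R-Quadratic Convergence of the Projected Lyapunov Surrogate Method from Most Points near a Generic Intersection of Two Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the projected Lyapunov surrogate method for two smooth manifolds that meet transversally in $\mathbb R^N$. Each step extrapolates $2m$ Douglas–Rachford steps, where $m$ is the smaller codimension, and then projects onto the manifold of larger codimension. Suppose that the principal angles and second fundamental forms at an intersection point avoid a proper algebraic set. We prove that, for small $\rho$, the method converges R-quadratically from all but a fraction $\rho^c$ of the starting points within distance $\rho$, where $c>0$. Nothing is assumed about the conditioning of the extrapolation. Earlier results cover a plane curve and a line, and affine subspaces. An example with $m=2$ shows that the exceptional set cannot be removed, and that the convergence need not be Q-quadratic.

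## 1 Introduction

Given closed sets $A,B\subseteq\mathbb R^N$, the two-set feasibility problem asks for a point of $A\cap B$. Projection methods seek such a point using only nearest points in the individual sets. The Douglas–Rachford method (DR) is among the most successful, even for nonconvex sets; see the survey [16]. For two subspaces it rotates and contracts each principal plane [2], so its iterates spiral towards their limit at a linear rate.

For plane curves, this spiralling is described by the Lyapunov functions of Benoist [5] and of Dao and Tam [8]. These led Lindstrom [15] to the Lyapunov surrogate method, which estimates the centre of the spiral from successive iterates. Quadratic rates are known for the related circumcentering methods, for plane curves [9] and for convex sets with smooth boundaries [4].

Collard and Lindstrom [6] proved that the Lyapunov surrogate method converges quadratically for an analytic plane curve and a non-tangent line. They proposed two directions: to treat higher dimensions, and to understand the *projected* variant, which appeared quadratic in all their semidefinite experiments. More recently they extended the method to use more iterates, and proved that it is then exact for affine subspaces [7]. The natural question is whether this exactness yields convergence of order two on curved sets.

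The obstacle is that successive DR differences can be almost linearly dependent. The same obstacle is well known in restarted vector extrapolation. There, Smith, Ford and Sidi [19] found a gap in the early proofs of quadratic convergence, and the proofs in [12, 18] impose a conditioning hypothesis on the whole sequence. For our method such a hypothesis can fail for a fixed positive proportion of starting points.

In this paper we answer the question for the projected method at generic transversal intersections of two smooth manifolds, of any dimensions. Theorem 4 gives R-quadratic convergence outside a set of starting points whose relative size vanishes like a power of the distance. It rests on an explicit nondegeneracy condition. Lemma 1 shows that this condition holds generically, including when one of the sets is affine. Proposition 5 shows that the stronger planar statement is false in codimension two.

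To leading order, a step maps the error coordinates $x_q$ to $g_q(x)/x_q$, where the $g_q$ are cubic forms. We must therefore control small divisors along an infinite orbit. We do so by estimating volumes through the Jacobian, an idea familiar from complex dynamics [10]. The estimate is borderline, because the logarithm of the volume distortion can double at every step, just as the logarithm of the error does. Two facts make it succeed. The zeros of the Jacobian are generically log canonical. Moreover, the $g_q$ occur in the denominator of the Jacobian, so the creation of a small divisor is offset by a gain in volume.

## 2 Preliminaries

We write $\mathcal B_\rho(y)$ for the open Euclidean ball, $P_C$ for a nearest-point selector of a closed set $C$, and $R_C:=2P_C-I$. A sequence $y^k\to y^*$ converges *R-quadratically* if $\|y^k-y^*\|=O(\varrho^{2^k})$ for some $\varrho<1$. It converges *Q-quadratically* if $\|y^{k+1}-y^*\|=O(\|y^k-y^*\|^2)$.

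Suppose $C$ is a $C^\infty$ manifold near $p$, with tangent and normal spaces $\mathcal T_pC$ and $\mathcal N_pC$. Then $P_C$ is smooth near $p$, and its derivative at $p$ is the projection onto $\mathcal T_pC$ [14]. Nearby points of $C$ have the form $c=p+\tau+\frac12\mathrm{II}_C(\tau)+O(\|\tau\|^3)$, where $\tau\in\mathcal T_pC$ and $\mathrm{II}_C$ is the second fundamental form. Differentiating along $\tau$ gives a tangent vector $\tau+\mathrm{II}_C(\tau)+O(\|\tau\|^3)$ at $c$. Hence
$$\langle c-p,\nu\rangle=-\tfrac12\langle \mathrm{II}_C(\tau),\nu\rangle+O(\|\tau\|^3\|\nu\|)\qquad(\nu\in\mathcal N_cC).\tag{1}$$

### 2.1 Douglas–Rachford Method

The DR operator is $T:=\frac12(I+R_BR_A)$. Given $v$, put $\nu_A:=v-P_Av$ and $\nu_B:=R_Av-P_BR_Av$. Then
$$Tv=P_Av-\nu_B=P_BR_Av+\nu_A,\qquad v-Tv=\nu_A+\nu_B.\tag{2}$$
Consequently, for every $p$ (compare [3, Lemma 3.5]),
$$\langle Tv-p,v-Tv\rangle=\langle P_Av-p,\nu_A\rangle+\langle P_BR_Av-p,\nu_B\rangle.\tag{3}$$

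### 2.2 Lyapunov Surrogate Method

Let $v^n:=T^ny$ and $d^n:=v^n-v^{n-1}$. If $d^1,\dots,d^{2m}$ are linearly independent, there is a unique $u\in\operatorname{aff}\{v^0,\dots,v^{2m}\}$ with
$$\langle u-v^n,d^n\rangle=0\qquad(1\le n\le 2m).\tag{4}$$
We write $L_Ty:=u$. This is the extrapolate of order $2m$ in [7, Definition 14]. The *projected Lyapunov surrogate method* is
$$y^0\in A,\qquad y^{k+1}:=Hy^k,\qquad H:=P_AL_T.\tag{5}$$
The extra projection originates in [9]. When $m=1$ and $A$ is affine, (5) is the shadow on $A$ of the method called PLT in [6]. A step costs $2m$ evaluations of $T$, one further projection, and a linear system of size $2m$.

## 3 R-Quadratic Convergence

We work in the following setting.

**A1** The closed sets $A,B$ are $C^\infty$ manifolds near $0\in A\cap B$, and $m:=\operatorname{codim}B\ge1$.

**A2** The orthogonal projection from $\mathcal N_0B$ to $\mathcal T_0A$ has singular values $\sin\theta_l$, where $0<\theta_1<\dots<\theta_m<\pi/2$.

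Condition A2 implies transversality. It holds for generic transversal tangent spaces once the sets are labelled so that $\operatorname{codim}B\le\operatorname{codim}A$.

For $p\in A\cap B$ near $0$, put $\sigma_l:=\tan\theta_l(p)$. The singular value decomposition gives orthonormal vectors $e_l\in\mathcal T_pA$ and $e_l'\in\mathcal N_pA$, smooth in $p$, such that the vectors $e_l'-\sigma_le_l$ span $\mathcal N_pB$. The map
$$(p,x)\mapsto P_A\Big(p+\sum_lx_le_l\Big),\qquad x\in\mathbb R^m,$$
is a chart on $A$. We write $y=(p,x)$, identifying $p$ with local coordinates in $\mathbb R^d$, where $d=\dim(A\cap B)$. We use $|\cdot|$ for the maximum norm and put $\hat x:=x/|x|$.

Curvature enters through the quadratic maps $a,b:\mathbb R^m\to\mathbb R^m$ given by
$$a_l(x):=\tfrac12\Big\langle \mathrm{II}_A\Big(\sum_i x_ie_i\Big),e_l'\Big\rangle,\qquad b_l(x):=\tfrac12\Big\langle \mathrm{II}_B\Big(\sum_i x_i(e_i+\sigma_ie_i')\Big),e_l'-\sigma_le_l\Big\rangle.$$
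We call $(\sigma,a,b)$ the *data* at $p$.

Let $\lambda_l:=(1-\mathrm i\sigma_l)^{-1}$. The $2m$ numbers $\lambda_l,\bar\lambda_l$ are distinct and nonzero. Hence the vectors $\mathsf s_l:=(\operatorname{Im}\lambda_l^n)_{n=1}^{2m}$ and $\mathsf c_l:=(\operatorname{Re}\lambda_l^n)_{n=1}^{2m}$ form a basis of $\mathbb R^{2m}$. Write $X^n+\mathrm iZ^n:=(\lambda_l^nx_l)_l$, and set
$$\psi_n(x):=\langle Z^n,b(X^n)\rangle-\langle Z^{n-1},a(X^{n-1})\rangle\qquad(1\le n\le2m).$$
Define the cubic form $g_q$ by letting $\sigma_qg_q(x)$ be the coefficient of $\mathsf s_q$ in the vector $\psi(x)$. Finally, put
$$\Phi_q(x):=\frac{g_q(x)}{x_q},\qquad \Delta(x):=\det\big(x_j\partial_jg_q(x)-\delta_{qj}g_q(x)\big)_{q,j}.$$
These objects depend on $p$ only through the data. In the variables $\log|x_l|$, the Jacobian of $\Phi$ has absolute value
$$\mathcal J(y):=\frac{|\Delta(\hat x)|}{|g_1(\hat x)\cdots g_m(\hat x)|}.\tag{6}$$
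Our nondegeneracy condition is the following.

**A3** At $p=0$, every $x_l^3$ has a nonzero coefficient in every $g_q$. Moreover, there is a constant $C$ such that, for all $p\in A\cap B$ near $0$ and $0<\varepsilon\le\frac12$,
$$\int_{1/2\le|x|\le1}\frac{dx}{\max\{|x_1\cdots x_m\Delta(x)|,\varepsilon\}}\le C\log^m(1/\varepsilon).\tag{7}$$

**Lemma 1.** *Fix $m$ and one of three classes: all pairs $(A,B)$, pairs with $A$ affine ($a=0$), or pairs with $B$ affine ($b=0$). There is a nonzero real polynomial $Q$ in the remaining entries of $(\sigma,a,b)$ with the following property. If a pair in the class satisfies A1 and A2, and $Q$ does not vanish on its data at $0$, then it satisfies A3.*

*Proof.* See Appendix B. ∎

Define
$$W(y):=\min\{|\Delta(\hat x)|,|g_1(\hat x)|^{1/4},\dots,|g_m(\hat x)|^{1/4}\}.$$
Given $\alpha,r_0\in(0,1)$, we call $y=(p,x)$ *regular* if
$$|p|\le r_0,\qquad 0<|x|\le r_0,\qquad \min_l|\hat x_l|\ge|x|^\alpha,\qquad W(y)\ge|x|^\alpha.$$

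**Lemma 2.** *Under A1 and A2, one can choose $\alpha$ and $r_0$ so that $H$ is defined and smooth near each regular point $y=(p,x)$, and the following hold.*

1. *The point $Hy=(p^+,x^+)$ satisfies $|p^+-p|\le|x|^{3/2}$ and $\frac12\le x_q^+/\Phi_q(x)\le2$ for all $q$.*
2. *In the coordinates $(p,\log|x_1|,\dots,\log|x_m|)$, the Jacobian of $H$ at $y$ has absolute value at least $\frac12\mathcal J(y)$.*
3. *No point has more than $3^m$ regular preimages under $H$.*

**Lemma 3.** *Under A1–A3, uniformly for $p$ near $0$ and $\Lambda\ge1$,*
$$\int_{\{e^{-\Lambda}\le|x_l|\le1\ \forall l\}}\frac1{\max\{W(p,x),e^{-\Lambda}\}}\,\frac{dx}{|x_1\cdots x_m|}\le C\Lambda^{m+1}.$$

*Proof.* Both lemmas are proved in Appendix A. ∎

**Theorem 4.** *Assume A1–A3. There is $c>0$ such that the following holds for all sufficiently small $\rho$. For every $y^0\in A\cap\mathcal B_\rho(0)$ outside a set of relative volume at most $\rho^c$, the sequence (5) is well defined and converges to a point $y^*\in A\cap B$, with*
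$$\|y^k-y^*\|\le\rho^{2^{k-1}}\qquad(k\ge0).$$
*Moreover, $2^{-k}\log\|y^k-y^*\|$ has a finite negative limit. In particular,*
$$\frac{\log\|y^{k+1}-y^*\|}{\log\|y^k-y^*\|}\longrightarrow2.$$

*Proof.* We work in the box $|p|,|x|\le\rho$. Passing to balls changes radii and volumes by constant factors, which the final estimates absorb.

Put $\ell:=\log(1/\rho)$ and $t:=\eta\ell$, where $\eta>0$ is fixed in Step 2. We take $\rho$ so small that $t\ge1$. Constants $C$ do not depend on $\eta$, $\rho$ or $k$. Let $t_k:=t+k\log(2^{m+3}3^m)$, and let $M\ge1$ bound $|\Delta(\hat x)|$ and every $|g_q(\hat x)|$. Along an orbit $y^k=(p^k,x^k)$, define
$$\ell_k:=\log\frac1{|x^k|},\qquad s_k:=\log\frac1{\min_l|\hat x^k_l|},\qquad c_k:=\sum_q\log\frac M{|g_q(\hat x^k)|},\qquad h_k:=-\sum_{j<k}\log\mathcal J(y^j).$$
Note that $s_k,c_k\ge0$ and $h_0=0$.

Let $G_0$ be the part of the box on which every $|x_l|\ge\rho^{1+\eta}$. It omits a fraction at most $m\rho^\eta$, and on it $s_0\le t$ and $|\ell_0-\ell|\le t$. Let $G_{k+1}$ consist of the points of $G_k$ for which
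$$W(y^k)\ge e^{-t_k-h_k}.\tag{8}$$
Steps 1 and 2 show inductively that $y^k$ exists on $G_k$, so this definition makes sense.

*Step 1: the small divisors are summable.* Let $y^0\in G_{k+1}$ and $j\le k$. From (8) and $W\le M$,
$$h_j\ge-t_j-\log M,\qquad c_j\le4m(h_j+t_j)+m\log M.\tag{9}$$
From (6) and (8),
$$h_{j+1}=h_j-\log|\Delta(\hat x^j)|-c_j+m\log M\le2h_j+t_j-c_j+m\log M.$$
Dividing by $2^{j+1}$ and summing gives
$$2^{-j}h_j+\sum_{i<j}2^{-i-1}c_i\le Ct\qquad(j\le k+1).\tag{10}$$
Thus $h_j\le Ct2^j$, and (9) gives $c_k\le Ct2^k$. Now use (10) with $j=k$ and the lower bound for $h_k$ in (9). We obtain
$$\sum_{j\le k}2^{-j}c_j\le Ct,\qquad W(y^j)\ge e^{-Ct2^j}\quad(j\le k).\tag{11}$$

*Step 2: the iterates are regular.* Suppose that $y^0,\dots,y^{j-1}$ are regular, where $j\le k+1$. By Lemma 2(1), for $i<j$ and every $q$,
$$2\ell_i-s_i-C\le\log(1/|x_q^{i+1}|)\le2\ell_i+c_i+C.$$
Hence
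$$s_{i+1}\le s_i+c_i+C,\qquad|\ell_{i+1}-2\ell_i|\le s_i+c_i+C.\tag{12}$$
Together with (11), this yields
$$\sum_{i\le j}2^{-i}s_i\le Ct,\qquad|2^{-j}\ell_j-\ell|\le Ct.\tag{13}$$
Fix $\eta$ so that $C\eta\le\alpha/4$ for the constants in (10), (11) and (13). Then
$$\tfrac34\,2^j\ell\le\ell_j\le\tfrac54\,2^j\ell,\qquad s_j\le\alpha\ell_j,\qquad|p^j|\le\rho+\sum_{i\ge0}\rho^{(9/8)2^i}\le2\rho.\tag{14}$$
If $j\le k$, then (11) also gives $W(y^j)\ge|x^j|^\alpha$, so $y^j$ is regular. By induction, $y^0,\dots,y^k$ are regular, $y^{k+1}$ exists, and (14) holds for all $j\le k+1$.

*Step 3: few points fail (8).* Let $d\mu:=\rho^{-d}\,dp\,dx/|x_1\cdots x_m|$. The uniform probability measure on the box is at most $\mu$. Put $\Lambda_k:=3\cdot2^k\ell$. By (14), $H^k$ maps $G_k$ into
$$\Omega_k:=\{|p|\le2\rho,\ e^{-\Lambda_k}\le|x_l|\le1\ \forall l\}.$$
By (10), $e^{-t_k-h_k}\ge e^{-\Lambda_k}$ on $G_k$. With $\varphi_k:=1/\max\{W,e^{-\Lambda_k}\}$, failure of (8) therefore implies $e^{-t_k-h_k}\varphi_k(y^k)\ge1$.

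By Lemma 2, $H^k$ is at most $3^{mk}$-to-one on $G_k$, and its Jacobian with respect to $\mu$ is at least $2^{-k}e^{-h_k}$. The area formula and Lemma 3 give
$$\mu(G_k\setminus G_{k+1})\le e^{-t_k}\int_{G_k}e^{-h_k}\varphi_k(y^k)\,d\mu\le e^{-t_k}(2\cdot3^m)^k\int_{\Omega_k}\varphi_k\,d\mu\le C\rho^\eta\ell^{m+1}2^{-k}.$$
So $G:=\bigcap_kG_k$ omits a fraction at most $\rho^{\eta/2}$ of the box.

*Step 4: convergence.* Let $y^0\in G$. By Lemma 2(1) and regularity,
$$|x^{k+1}|\le2M|x^k|^{2-\alpha}\le\tfrac12|x^k|,\qquad |p^{k+1}-p^k|\le|x^k|^{3/2}.$$
Hence $p^k$ converges to some $y^*\in A\cap B$, and $\|y^k-y^*\|$ is comparable to $|x^k|$. By (14), $|x^k|\le\rho^{(3/4)2^k}$, which gives the stated bound. Finally, (11)–(13) show that $\sum_k2^{-k}|\ell_{k+1}-2\ell_k|<\infty$. Thus $2^{-k}\ell_k$ converges, and its limit is positive by (14). ∎

## 4 An Example: Two Parabolas

When $m=1$, the quotient $g_1(x)/x_1$ is a polynomial and there are no small divisors. They appear as soon as two plane curve problems are placed side by side. In $\mathbb R^4$, let
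$$A:=\mathbb R^2\times\{0\},\qquad B:=\{(x,z):z_1=\tau x_1+x_1^2,\ z_2=2\tau x_2+x_2^2\}.$$

**Proposition 5.** *Fix a sufficiently small $\tau>0$. Then A1–A3 hold with $m=2$, and for small $\rho$ the following hold in $A\cap\mathcal B_\rho(0)$.*

1. *For each $K\ge1$, a fraction at least $c\rho^2/K$ of the starting points satisfy $\|y^1\|\ge K$.*
2. *For a fraction at least $c$ of the starting points, $y^k\to0$ but $\|y^{k+1}\|/\|y^k\|^2\to\infty$.*

*Here $c>0$ is independent of $\rho$ and $K$.*

*Proof.* The origin is isolated in $A\cap B$, and the data are $\sigma=(\tau,2\tau)$, $a=0$ and $b_l(x)=x_l^2$. Hence $g_q=V_{q1}x_1^3+V_{q2}x_2^3$ for some matrix $V$. Apply formula (17) of Appendix B, with $E_1(w)=w(4-w^2)/3$ and $E_2(w)=w(w^2-1)/6$. As $\tau\to0$,
$$(\sigma_qV_{ql})_{q,l}\to\begin{pmatrix}-1&-16\\1&9\end{pmatrix},\qquad\chi:=\frac{V_{11}V_{22}}{V_{12}V_{21}}\to\frac9{16}.$$
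So we may assume that all $V_{ql}\ne0$ and $0<\chi<1$. Direct expansion gives
$$\Delta=-2V_{11}V_{21}x_1^6+(4V_{11}V_{22}-8V_{12}V_{21})x_1^3x_2^3-2V_{12}V_{22}x_2^6.$$
As a quadratic form in $(x_1^3,x_2^3)$, this has discriminant $16(V_{12}V_{21})^2(\chi-1)(\chi-4)\ne0$. Thus $x_1x_2\Delta$ has no repeated linear factor, and its gradient is nonzero at its nonzero zeros. This gives (7), so A3 holds.

The operator $T$ acts separately on the two planes $(x_l,z_l)$. The component of $d^n$ in plane $l$ is $x_l$ times a smooth function. Let $u^{(l)}$ be the component of $u$ in that plane. Then (4) is a linear system for $x_1u^{(1)}$ and $x_2u^{(2)}$, whose matrix is smooth and invertible at $x=0$. The computation in Appendix A therefore gives
$$x_q\,(Hx)_q=g_q(x)+O(|x|^4)\qquad(x_1x_2\ne0).\tag{15}$$
For a small constant $c'$, it follows that $|(Hx)_2|\ge K$ whenever $0<|x_2|\le c'|x_1|^3/K$. This proves (1).

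Next, (15) shows that
$$\frac{x_1^+}{x_2^+}\sim\frac{V_{11}}{V_{21}}\frac{x_2}{x_1}\quad\text{as }|x|+\Big|\frac{x_2}{x_1}\Big|\to0,\qquad\frac{x_2^+}{x_1^+}\sim\frac{V_{22}}{V_{12}}\frac{x_1}{x_2}\quad\text{as }|x|+\Big|\frac{x_1}{x_2}\Big|\to0.$$
Fix $\chi'\in(\chi,1)$ and a sufficiently small $\delta>0$. Consider a starting point in the sector $|x_2|\le\delta|x_1|$ that satisfies the conclusion of Theorem 4. Such points form a fixed positive fraction of the ball. Every two steps multiply $|x_2/x_1|$ by at most $\chi'$, so $\min_l|\hat x_l^k|\to0$. By (15), $|x^{k+1}|/|x^k|^2$ is at least a constant multiple of $1/\min_l|\hat x_l^k|$. This proves (2). ∎

Along the orbits in (2), the normalised DR differences become linearly dependent in the limit. Theorem 4 therefore covers sequences that any uniform conditioning hypothesis would exclude.

## 5 Conclusion

At a generic transversal intersection of two smooth manifolds, the projected Lyapunov surrogate method of order $2m$ converges with order exactly two from most nearby points. The number of DR evaluations per step depends only on the smaller codimension. In contrast with the planar case, there may be no neighbourhood in which the iteration is stable, and the Q-quadratic quotients may diverge.

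Our analysis concerns exact arithmetic and a fixed extrapolation order. It does not cover repeated or right principal angles. It also leaves open the unprojected method for $m\ge2$, whose leading map has $m$ further angular variables.

## Appendix A: The Leading Term of $H$ and Supporting Lemmas for Theorem 4

**Proof of Lemma 2.** Write $y=(p,r\xi)$ with $|\xi|\le2$, and regard $r,\xi,p$ as independent variables. We repeatedly use the fact that a smooth function which is $O(r^j)$ equals $r^j$ times a smooth function.

*The orthogonality defect.* Let $\mathcal S:=\operatorname{span}\{e_l,e_l':1\le l\le m\}$, and identify $\sum(X_le_l+Z_le_l')$ with $X+\mathrm iZ$. The derivatives of $P_A$ and $P_B$ at $p$ preserve each plane $\operatorname{span}\{e_l,e_l'\}$. On that plane, $T'(p)$ is multiplication by $\cos\theta_l\,e^{\mathrm i\theta_l}=\lambda_l$. With $X^n,Z^n$ formed from $\xi$, we therefore have
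$$v^n-p=r(X^n+\mathrm iZ^n)+O(r^2),\qquad[d^1,\dots,d^{2m}]=rD.$$
Here $D$ is smooth, and at $r=0$ its $n$th column is $(\mathrm i\sigma_l\lambda_l^n\xi_l)_l\in\mathcal S$.

Apply (2) to $v=v^{n-1}$. Up to $O(r^2)$,
$$P_Av-p=r\sum X_l^{n-1}e_l,\qquad\nu_A=r\sum Z_l^{n-1}e_l',$$
$$P_BR_Av-p=r\sum X_l^n(e_l+\sigma_le_l'),\qquad\nu_B=-r\sum Z_l^n(e_l'-\sigma_le_l).$$
By (1) and (3), $\langle v^n-p,d^n\rangle=-r^3\tilde\psi_n$, where $\tilde\psi$ is smooth and equals $\psi(\xi)$ at $r=0$.

*The extrapolate.* Let $\Gamma:=\det(D^\top D)$. At $r=0$ it is a positive function of $p$ times $\prod_l\xi_l^4$, and the range of $D$ is $\mathcal S$ if all $\xi_l\ne0$. Where $\Gamma\ne0$, let $\Pi$ be the orthogonal projection onto the range of $D$. Then (4) gives
$$u-p=-r^2D(D^\top D)^{-1}\tilde\psi+(I-\Pi)(y-p).$$
By the adjugate formula, $\Gamma(I-\Pi)(y-p)/r$ extends smoothly. It vanishes at $r=0$, since the leading term of $y-p$ lies in $\mathcal S$. Hence $u=p+r^2U/\Gamma$ with $U$ smooth.

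Let $X+\mathrm iZ$ be the $\mathcal S$-component of $U/\Gamma$ at $r=0$. The identity $D^\top U/\Gamma=-\tilde\psi$ becomes
$$\sum_l\sigma_l\xi_l(X_l\mathsf s_l-Z_l\mathsf c_l)=\psi(\xi),$$
so $X=\Phi(\xi)$. For small $w\in\mathbb R^N$, the point $P_A(p+w)$ has coordinates
$$\big(p+O(\|w\|),\ (\langle w,e_l\rangle)_l+O(\|w\|^2)\big),$$
with smooth remainders. If all $|\xi_l|\ge r^\alpha/2$ and $4m\alpha<1$, then $1/\Gamma=O(r^{-4m\alpha})$. Taking $w=r^2U/\Gamma$, we obtain
$$p^+-p=O(r^{2-C\alpha}),\qquad r^{-2}x^+-\Phi(\xi)=O(r^{1-C\alpha}),\tag{16}$$
where $C$ depends only on $m$. The same bounds hold for first derivatives in $(p,\xi)$, since differentiation costs only further powers of $1/\Gamma$.

*Comparison with the model.* Let $y$ be regular and $r:=|x|$. Use the logarithmic coordinates of part (2) in the orthant containing $x$. Let $\mathcal U$ be the ball of radius $r^{1/4}$ about $y$, and put $\Psi(p,x):=(p,\Phi(x))$. For small $\alpha$ and $r_0$, on $\mathcal U$ we have
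$$|\xi_l|\ge r^\alpha/2,\qquad|\Delta(\xi)|\ge r^\alpha/2,\qquad|g_q(\xi)|\ge r^{4\alpha}/2.$$
Decrease $\alpha$, and then $r_0$. By (6) and (16), the maps $H$ and $\Psi$ send $\mathcal U$ into the same orthant, and
$$\|\Psi''\|\le r^{-1/20},\qquad\|(\Psi')^{-1}\|\le r^{-1/20},\qquad\|H-\Psi\|_{C^1}\le r^{1/2}\quad\text{on }\mathcal U.$$
These bounds and (16) give parts (1) and (2).

They also show that $\Psi'(y)^{-1}H'$ and $\Psi'(y)^{-1}\Psi'$ stay within $1/2$ of the identity on $\mathcal U$. So $H$ is injective on $\mathcal U$. By the contraction principle, there is a point $\tilde y$ within $r^{1/3}$ of $y$ such that $\Psi(\tilde y)=Hy$.

Distinct regular preimages of $(p^+,x^+)$ give distinct points $\tilde y$, for otherwise both would lie in the larger of their two balls $\mathcal U$. Each $\tilde y$ has first coordinate $p^+$. Its second coordinate solves the $m$ cubic equations $g_q(x)=x_q^+x_q$, and this solution is nondegenerate because $\Delta\ne0$. Bézout's theorem gives part (3). ∎

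**Proof of Lemma 3.** We have
$$\frac1{\max\{W,e^{-\Lambda}\}}\le\frac1{\max\{|\Delta(\hat x)|,e^{-\Lambda}\}}+\sum_q|g_q(\hat x)|^{-1/4}.$$
For the first term, split the domain into $O(\Lambda)$ dyadic shells and rescale each to $\frac12\le|x|\le1$. The measure is unchanged, and on the rescaled domain
$$|x_1\cdots x_m|\max\{|\Delta(\hat x)|,e^{-\Lambda}\}\ge\max\{|x_1\cdots x_m\Delta(x)|,e^{-(m+1)\Lambda}\}.$$
By (7), each shell contributes $O(\Lambda^m)$.

For the other terms, consider the region $|x_j|=|x|$ and fix the remaining variables. Let $\zeta_1,\zeta_2,\zeta_3\in\mathbb C$ be the roots of $g_q$ as a polynomial in $x_j$. Its leading coefficient is bounded away from zero by A3, so
$$|g_q(\hat x)|^{-1/4}\le C\sum_i\big|1-|\zeta_i/x_j|\big|^{-3/4}.$$
Each summand has integral $O(\Lambda)$ against $dx_j/|x_j|$, uniformly in $\zeta_i$. The remaining variables contribute a factor $O(\Lambda^{m-1})$. ∎

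## Appendix B: Genericity of A3

Here *generic* means outside a proper algebraic set. Write $b_l(x)=\sum_{i\le j}b^l_{ij}x_ix_j$. The coefficient of $b^l_{ij}$ in $\sigma_qg_q$ is $\gamma_q(l;i,j)\,x_lx_ix_j$. The number $\gamma_q(l;i,j)$ is the coefficient of $\mathsf s_q$ in the entrywise product $\mathsf s_l\mathsf c_i\mathsf c_j$, and is a rational function of $\sigma$.

Put $\lambda_{-l}:=\bar\lambda_l$. Let $\mathcal L_{\pm q}$ be the Lagrange basis polynomial at $\lambda_{\pm q}$ for the nodes $0,\lambda_{\pm1},\dots,\lambda_{\pm m}$. Interpolating $w\mapsto w^n$ for $1\le n\le2m$ gives
$$\gamma_q(l;i,j)=\frac18\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1(\mathcal L_q-\mathcal L_{-q})(\lambda_{\epsilon_1l}\lambda_{\epsilon_2i}\lambda_{\epsilon_3j}).$$
Replace $\sigma$ by $\tau\sigma$ and let $\tau\to0$. Since $\lambda_{\pm l}=1\pm\mathrm i\tau\sigma_l+O(\tau^2)$,
$$\gamma_q(l;i,j)\to\frac14\sum_{\pm,\pm}E_q(\sigma_l\pm\sigma_i\pm\sigma_j),\qquad E_q(w):=\frac w{\sigma_q}\prod_{n\ne q}\frac{w^2-\sigma_n^2}{\sigma_q^2-\sigma_n^2}.\tag{17}$$

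The coefficients belonging to $-a$ have the same limit, since the shift from $n$ to $n-1$ only inserts factors $(\lambda_{\epsilon_1l}\lambda_{\epsilon_2i}\lambda_{\epsilon_3j})^{-1}\to1$. Below we vary $b$. When $B$ is affine, the same argument applies with $-a$ in its place.

**Lemma 6.** *For generic $\sigma$ the following hold.*

1. *If $I,S\subseteq\{1,\dots,m\}$ are disjoint and of equal size, then $(\gamma_q(l;l,l))_{q\in S,\,l\in I}$ is nonsingular.*
2. *If $x\ne0$ has support $I$, then the affine map $b\mapsto(x_j\partial_jg_q(x))_{q,j\in I}$ is onto.*

*Proof.* In (2), rescaling the $b^l_{ij}$ lets us assume that $x_j=1$ for $j\in I$. Both parts then assert that finitely many matrices, rational in $\sigma$, have full rank. It suffices to prove this for a limit of each matrix.

(1) For $q\ne l$, the limit (17) is $E_q(3\sigma_l)/4$. Up to generically nonzero row and column factors, this is the nonsingular Cauchy matrix $1/(9\sigma_l^2-\sigma_q^2)$.

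(2) Let $k:=|I|$. Take the limit (17), and then let $\sigma_n\to\infty$ for $n\notin I$. The $E_q$ with $q\in I$ become a basis of the odd polynomials of degree less than $2k$. If the limiting map is not onto, there are such polynomials $f_j$ ($j\in I$), not all zero, with
$$\sum_{\pm,\pm}(f_l+f_i+f_j)(\sigma_l\pm\sigma_i\pm\sigma_j)=0\qquad(l,i,j\in I).$$
By interpolation, write
$$f_j(w)=\sum_{0\le\mu,\nu<k}\beta_{\mu\nu}\,\sigma_j^{2\mu}\frac{w^{2\nu+1}}{(2\nu+1)!}.$$
Let $h$ be the largest value of $\mu+\nu$ with $\beta_{\mu\nu}\ne0$. The relations, divided by $4\sigma_l$, say that the polynomial
$$\sum_{\mu,\nu}\beta_{\mu\nu}(u_1^\mu+u_2^\mu+u_3^\mu)\sum_{i+j+l=\nu}\frac{u_1^iu_2^ju_3^l}{(2i+1)!\,(2j)!\,(2l)!}$$
vanishes on the grid $\{\sigma_n^2:n\in I\}^3$. Its degree is at most $h$. By the Combinatorial Nullstellensatz [1], its coefficient of $u_1^iu_2^ju_3^l$ is zero whenever $i+j+l=h$ and $i,j,l<k$.

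Put $K:=\min\{h,k-1\}$, so that $K\le h\le2K$. Define
$$\phi(n):=\sum_\mu\beta_{\mu,h-\mu}\,n(n-1)\cdots(n-2\mu+1).$$
This is a nonzero polynomial of even degree at most $2K$. Multiplying the vanishing coefficients by $(2i+1)!\,(2j)!\,(2l)!$ gives
$$\phi(2i+1)+\phi(2j)+\phi(2l)=0\qquad(i+j+l=h,\ 0\le i,j,l\le K).\tag{18}$$

Suppose $K\ge1$, and put $\phi_1(n):=\phi(n+2)-\phi(n)$. Compare (18) at $(i+1,j,l)$ and $(i,j+1,l)$. This gives $\phi_1(2i+1)=\phi_1(2j)$ whenever $0\le i,j<K$ and $h-1-K\le i+j\le h-1$. The allowed sums $i+j$ include $K-1$ and one of $K-2$ and $K$. These equalities therefore link all of $\phi_1(0),\dots,\phi_1(2K-1)$.

Since $\deg\phi_1<2K$, the polynomial $\phi_1$ is constant, so $\deg\phi\le1$. As its degree is even, $\phi$ is constant. The same is true when $K=0$. Now (18) gives $\phi=0$, a contradiction. ∎

A nonzero polynomial $F$ is *log canonical* (lc) at a point of $\mathbb C^n$ if $|F|^{-2s}$ is integrable near that point for every $s<1$. We use inversion of adjunction [13, Theorem 7.5] in the following form.

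**(IA)** *If the restriction of $F$ to a hyperplane $\{t=0\}$ is lc at a point, then $tF$, and hence $F$, is lc at that point.*

The row filtration in the next proof follows an idea of Meshulam [17].

**Lemma 7.** *The determinant is lc at every point of an affine space of complex $k\times k$ matrices of codimension less than $k$.*

*Proof.* Let $\mathcal W$ be the direction space. Let $\mathcal W_i\subseteq\mathbb C^k$ consist of the $i$th rows of those matrices in $\mathcal W$ whose earlier rows vanish. Then $\sum_i\operatorname{codim}\mathcal W_i<k$. The $j$th smallest of the dimensions $\dim\mathcal W_i$ is at least $j$, since otherwise the codimensions would sum to at least $j(k-j+1)\ge k$. So we can greedily choose linearly independent $w_i\in\mathcal W_i$.

Let $Y_i\in\mathcal W$ have $i$th row $w_i$ and earlier rows zero. For any $Y_0$, the function $\det(Y_0+\sum t_iY_i)$ is affine in $t_k$. Its coefficient of $t_k$ is affine in $t_{k-1}$, and so on. The final coefficient is $\det(w_1,\dots,w_k)\ne0$. For $0<s<1$ we have
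$$\int_{|t|\le1}|\beta t+\beta'|^{-2s}\le C_s|\beta|^{-2s}.$$
Integrating successively in $t_k,\dots,t_1$ gives a bound independent of $Y_0$. Fubini's theorem completes the proof. ∎

Let $\omega$ denote the free entries of the data. Let $F(\omega,x)$ be the real polynomial obtained from $x_1\cdots x_m\Delta(x)$ by clearing its denominator, which depends only on $\sigma$.

**Lemma 8.** *For generic $\omega$, the polynomial $F$ is lc at $(\omega,x)$ for every $x\ne0$.*

*Proof.* Let $I,S$ be disjoint, nonempty and of equal size. When $a=0$ and $b_l(x)=x_l^2$, Lemma 6(1) shows that the forms $g_q$ ($q\in S$) have no common nonzero zero in $\mathbb C^I$. Their resultant is therefore nonzero for generic $\omega$. Fix $\omega$ so that this holds for all such $I,S$, Lemma 6 applies, and the denominator is nonzero.

Let $x$ have support $I$, put $k:=|I|$, and let $S:=\{q\notin I:g_q(x)=0\}$. By the choice of $\omega$, we have $|S|<k$. For $j\notin I$, column $j$ of the matrix defining $\Delta(x)$ vanishes off the diagonal. Hence, identically in $b$,
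$$\Delta(x)=\pm\det\mathcal M\prod_{q\notin I}g_q(x),\qquad\mathcal M:=(x_j\partial_jg_q-\delta_{qj}g_q)_{q,j\in I}.$$
Apply (IA) to the hyperplanes $x_j=0$ for $j\notin I$, and to the hyperplanes fixing $\sigma$, $a$ and the other $x_j$. It then suffices to show that $\det\mathcal M\prod_{q\in S}g_q(x)$ is lc as a polynomial in $b$ at the given point.

By Lemma 6(1), the affine functions $b\mapsto g_q(x)$ with $q\in S$ have independent linear parts. By (IA) again, it suffices to show that $\det\mathcal M$ is lc on their common zero set.

Let $Y:=(x_j\partial_jg_q)_{q,j\in I}$. Euler's identity gives $\mathcal M=Y-\frac13\operatorname{diag}(Y\mathbf 1)$, which is an invertible linear function of $Y$. So $b\mapsto\mathcal M$ is onto by Lemma 6(2). It maps the common zero set onto an affine space of codimension at most $|S|<k$, and Lemma 7 applies. ∎

**Proof of Lemma 1.** By Lemma 6, every $\gamma_q(l;l,l)$ is generically nonzero: use part (1) if $q\ne l$, and part (2) with $I=\{l\}$ otherwise. So the first requirement of A3 holds generically. The data depend continuously on $p$. It remains to prove (7) uniformly for $\omega$ near a generic real point $\omega^*$.

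We use resolution of singularities over $\mathbb R$ [11]. It gives a proper birational morphism $\pi$ from a smooth variety to the $(\omega,x)$-space. This morphism is an isomorphism over $\{F\ne0\}$, and $\{F\circ\pi=0\}$ has simple normal crossings. By generic smoothness, a generic $\omega^*$ is a regular value of $\omega\circ\pi$, both on the variety and on every intersection of components of this divisor. We may also assume $F(\omega^*,\cdot)\not\equiv0$.

Consider a real point above $\{\omega^*\}\times\{\frac12\le|x|\le1\}$. Near it there are real analytic coordinates $(\omega,t_1,\dots,t_m)$, with $|t_i|\le1$, in which
$$F\circ\pi=U_1\prod_it_i^{\mu_i},\qquad\det\frac{\partial x}{\partial t}=U_2\prod_it_i^{\nu_i},$$
where $U_1,U_2$ do not vanish. Lemma 8 and a change of variables in the complexified chart show that $\prod_i|t_i|^{2\nu_i-2s\mu_i}$ is locally integrable on $\mathbb C^m$ for all $s<1$. Thus $\mu_i\le\nu_i+1$ for each $i$. The contribution of this chart to (7) is therefore at most
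$$C\int_{[-1,1]^m}\min\Big\{\frac1\varepsilon,\frac1{|t_1\cdots t_m|}\Big\}\,dt\le C\log^m(1/\varepsilon),$$
uniformly in $\omega$. Since $\pi$ is proper, finitely many such charts suffice for all $\omega$ near $\omega^*$. ∎
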